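# Do Similar Patches Have Similar Centres? The Patch Kernel of the Optimal Weights Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal Weights Filter of Jin, Grama and Liu restores a pixel from the centres of similar patches. It thus presumes that similar patches have similar centres. We ask for which patch kernels this is true of every image, with no regularity assumption. Let $\varepsilon$ be the risk that the filter predicts from the exact patch distances. We prove that the true Mean Integrated Square Error is always at most $\varepsilon$ if and only if the kernel is the resolvent of a random walk. For the rectangular kernel on $m$ pixels, and for Gaussian kernels of width comparable to the patch, the error can be of order one while $\varepsilon$ is of order $1/m$. For the singular kernel $K_0$, which Jin, Grama and Liu preferred on experimental grounds, the worst error has exact order $\sqrt\varepsilon$ for $\varepsilon\gtrsim 1/m$. The upper bounds extend to a filter whose weights are computed from the Poisson data without sample splitting.

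**Keywords:** Poisson noise · Optimal Weights Filter · Non-Local Means · patch kernel · maximum principle

## 1 Introduction

When an image is formed from few photons, a single count says little about the intensity of its pixel, and counts from different pixels have to be pooled. Non-local filters decide which counts to pool by comparing the patches around them. Their error, however, depends on the differences between the central pixels, and a central pixel is only a small part of its patch.

The existing theory closes this gap by assumptions on the image. Buades, Coll and Morel (2005 [5]) analysed Non-Local Means for stationary mixing random fields. Arias-Castro, Salmon and Willett (2011 [1]) and Maleki, Narayan and Baraniuk (2011 [13]) treated cartoon images, and [1] also covers thin features and periodic patterns. Duval, Aujol and Gousseau (2011 [8]) made the link between patches and centres an explicit regularity condition, and Postec, Froment and Vedel (2013 [14]) tested it numerically.

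Jin, Grama and Liu (2011 [10], 2012 [11]; see also [12]) choose the weights by minimizing an upper bound of the Mean Square Error. They replace the pixel differences in this bound by patch distances, and prove convergence for Hölder images. In [11] the pixels of a patch are weighted by a rectangular kernel, a Gaussian kernel, or a sharply peaked kernel $K_0$. The last is reported to work best, but their theory does not separate the three.

Here we make no regularity assumption, and ask whether the minimized quantity still bounds the error once patches have replaced pixels. The answer depends on the kernel.

- The bound survives, with constant one, exactly for the resolvents of random walks.
- It fails by the largest possible order for the rectangular kernel, and for Gaussian kernels of width comparable to the patch.
- For $K_0$ it survives with a square root, which cannot be improved. The reason is that $K_0$ is, up to discretization and truncation, the Green function of two independent Cauchy processes running along the diagonals.

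The constants in these bounds do not depend on the sizes of the image, the patch or the search window. We know of no earlier result of this kind for arbitrary images.

Several ingredients come from elsewhere. The direct half of Theorem 1 adapts the policy improvement argument of Howard (1960 [9]); see also Barreto et al. (2017 [2]). Its converse uses the classical link between maximum principles and Markov generators, for which see Berg and Forst (1975 [3]). The counterexamples exploit the hubness of nearest neighbours studied by Radovanović, Nanopoulos and Ivanović (2010 [15]). Theorem 4 uses the unbiased Poisson statistic familiar from closeness testing [6], and a stability argument in the spirit of Bousquet and Elisseeff (2002 [4]). Kernels of resolvent or recursive type have been used empirically by Scharstein and Szeliski (1998 [16]) in stereo matching, and by Condat (2010 [7]) in Non-Local Means.

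Section 2 defines the estimators and states the results. Section 3 illustrates them, and Section 4 contains the proofs.

## 2 Construction of the estimators and their risk

### 2.1 Model and notation

The grid of pixels is $\mathbf I=(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$. Functions on $\mathbf I$ are identified with periodic functions on $\mathbb Z^2$, and $\langle\varphi\rangle=n^{-1}\sum_{x\in\mathbf I}\varphi(x)$. We observe independent Poisson variables $Y(x)$ with means $f(x)>0$. For an estimator $\tilde f$, put
$$\mathrm{MISE}(\tilde f)=\langle\mathbb E(\tilde f-f)^2\rangle .$$

We write $\|y\|$ for the supremum norm and $\mathbf U_k=\{y\in\mathbb Z^2:\|y\|\le k\}$. The search window is $\mathbf U_h$, where $2h+1\le N$, and its size is $M=(2h+1)^2$. *Weights* are probability vectors on $\mathbf U_h$. The unit mass at $0$ is $\delta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

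A *patch kernel* is a probability $\kappa$ on $\mathbb Z^2$ with $\kappa(-y)=\kappa(y)$. The three kernels of [11] are supported on a patch $\mathbf U_p$ of size $m=(2p+1)^2$, with $p\ge1$. On this patch they are proportional to
$$K_r(y)=1,\qquad K_g(y)=e^{-\|y\|_2^2/(2h_g^2)},\qquad K_0(y)=\sum_{k=\max(1,\|y\|)}^{p}\frac1{(2k+1)^2}.$$
Since $K_0$ is the sum of the uniform distributions on $\mathbf U_1,\dots,\mathbf U_p$, its normalization is $\kappa_0=K_0/p$.

### 2.2 Construction of the estimators

Let $d_t(x)=(f(x+t)-f(x))^2$. For deterministic weights $w$, the Mean Square Error of $\sum_tw(t)Y(x+t)$ is at most
$$g_x(w)=\Big(\sum_tw(t)\sqrt{d_t(x)}\Big)^2+\sum_tw(t)^2f(x+t).\tag{1}$$
This is the bound minimized in [11]. We replace the pixel quantities by their patch averages
$$\rho_x(t)^2=\kappa*d_t(x),\qquad \bar f=\kappa*f,\tag{2}$$
and obtain
$$g^\kappa_x(w)=\Big(\sum_tw(t)\rho_x(t)\Big)^2+\sum_tw(t)^2\bar f(x+t).\tag{3}$$
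Let $w_x$ be the minimizer of (3), and define
$$f^*(x)=\sum_tw_x(t)Y(x+t),\qquad R(x)=g^\kappa_x(w_x),\qquad \mathrm{MSE}(x)=\mathbb E(f^*(x)-f(x))^2.\tag{4}$$
We call $R$ the *nominal risk*. The filter $f^*$ knows the exact patch distances, so any excess of MSE over $R$ comes from the passage from pixels to patches. For $\kappa=\delta$ it is the oracle filter of [11].

By Theorem 1 of [11], if $\rho_x\not\equiv0$ then
$$w_x(t)=b\,\frac{(a-\rho_x(t))^+}{\bar f(x+t)},\qquad\text{where}\qquad\sum_t\frac{\rho_x(t)(a-\rho_x(t))^+}{\bar f(x+t)}=1\tag{5}$$
and $b$ is the normalizing factor. Substitution gives
$$b=\sum_tw_x(t)\rho_x(t),\qquad R(x)=ab,\qquad w_x(t)=\frac{R(x)}{\bar f(x+t)}\Big(1-\frac{\rho_x(t)}a\Big)^+.\tag{6}$$

We call $\kappa$ a *resolvent kernel* if, for some $0\le q<1$ and some probability $P$ on $\mathbb Z^2$,
$$\kappa=(1-q)\sum_{k\ge0}q^kP^{*k},\qquad\text{equivalently}\qquad\kappa=(1-q)\delta+qP*\kappa.\tag{7}$$
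Thus $\kappa$ is the law of a random walk stopped at an independent geometric time.

**Theorem 1.** *For a patch kernel $\kappa$ the following are equivalent.*

1. *$\kappa$ is a resolvent kernel.*
2. *For all $N$, $h$ and $f$, we have $\kappa*\mathrm{MSE}\le R$ at every pixel.*
3. *For all $N$, $h$ and $f$, we have $\mathrm{MISE}(f^*)\le\langle R\rangle$.*

Section 4.1 contains the proof.

The only finitely supported resolvent kernel is $\delta$, so none of the three kernels of [11] has this property. In general one has the trivial bound $\mathrm{MSE}\le R/\kappa(0)$, which deteriorates as the patch grows. For $K_0$ there is a bound that does not.

**Theorem 2.** *Let $\kappa=\kappa_0$, let $0<\gamma\le f\le\Gamma$, and put $\Lambda=\Gamma/\gamma$. For all $N$, $h$ and $p$,*
$$\mathrm{MISE}(f^*)\le C\Lambda^{3/2}\,\Gamma\,\langle R\rangle^{1/2}+\Lambda\langle R\rangle.\tag{8}$$

This is proved in Section 4.2.

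To compare kernels, let $\Omega_\kappa(\varepsilon)$ be the supremum of $\mathrm{MISE}(f^*)$ over all $N$, all $h$, and all images with $1\le f\le2$ and $\langle R\rangle\le\varepsilon$. By (1), we always have $\Omega_\kappa\le3$.

**Theorem 3.** *(a) Let $\kappa$ be supported on $\mathbf U_p$, with $\max\kappa\le A\min_{\mathbf U_p}\kappa$. If $p\ge p_0(A)$, then*
$$\Omega_\kappa(75A/m)\ge1/192 .$$
*(b) If $p\ge p_0$ and $27/m\le\varepsilon\le1$, then*
$$c\sqrt\varepsilon\le\Omega_{\kappa_0}(\varepsilon)\le C\sqrt\varepsilon .$$

The proof, in Section 4.3, uses images whose size is polynomial in $m$.

We now compute the weights from the data. Assume $f\le\Gamma$ with $\Gamma$ known, and $h\ge1$. Let $\kappa_*$ be the largest value of $\kappa$ after reduction modulo $N$, and put
$$B=2+2\Gamma+\ln(1/\kappa_*),\qquad\theta=B^2\sqrt{\kappa_*/\ln M},\qquad\zeta=B^2\sqrt{\kappa_*\ln M}.$$
Let $Z=\min(Y,B)$. Set $\hat d_0=0$ and, for $t\ne0$,
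$$\hat d_t(x)=(Z(x+t)-Z(x))^2-Z(x+t)-Z(x).$$
Define $\hat f(x)=\sum_t\hat w_x(t)Z(x+t)$, where
$$\hat w_x=\arg\min_w\sum_t\Big(w(t)\,\kappa*\hat d_t(x)+\Gamma w(t)^2+\theta\,w(t)\ln w(t)\Big).\tag{9}$$
This is a modification of the algorithm of [11]. The bias term is linear in the squared distances, and a small entropy term stabilizes the weights. The corresponding nominal risk is
$$Q(x)=\min_w\sum_t\big(w(t)\rho_x(t)^2+\Gamma w(t)^2\big).\tag{10}$$
With $\Lambda$ as in Theorem 2, we have $R\le Q\le8\Lambda R$, by Jensen's inequality and (18) below.

**Theorem 4.** *Let $0<f\le\Gamma$ and $\kappa_*\ln M\le1$. If $\kappa$ is a resolvent kernel, then*
$$\mathrm{MISE}(\hat f)\le\langle Q\rangle+C\zeta.$$
*If $\kappa=\kappa_0$, then $\mathrm{MISE}(\hat f)\le C(\Gamma\sqrt\varepsilon+\varepsilon)$, where $\varepsilon=\langle Q\rangle+\zeta$.*

The proof is given in Section 4.4.

**Remark 1.** Other non-local filters obey the same principle. Let $w_x$ be the Non-Local Means weights, proportional to $e^{-\rho_x^2/\theta}$ for any $\theta>0$, or the uniform weights on the $k$ nearest patches. They minimize $\sum_t w(t)\rho_x(t)^2$ with an entropy penalty, or under the constraint $w\le1/k$. By Lemma 2 below, every resolvent kernel gives
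$$\sum_{x,t}w_x(t)\,(f(x+t)-f(x))^2\le\sum_{x,t}w_x(t)\,\rho_x(t)^2$$
for every image. On average, the selected centres are at least as similar as the selected patches.

**Remark 2.** The question is specific to filters that restore only the centre of a patch, as that of [11] does. If whole patches are restored and then averaged with weights $\kappa$, Jensen's inequality gives the bound $\langle R\rangle$ for any kernel.

## 3 Examples

### 3.1 The filter with exact patch distances

Theorem 3(a) applies to $K_r$ with $A=1$, and to $K_g$ with $A=e^{p^2/h_g^2}$. For constant images $\mathrm{MSE}=R$. Theorems 1–3 therefore give the following orders, for large $p$ and $1/m\lesssim\varepsilon\le1$.

| Patch kernel | Worst true risk $\Omega_\kappa(\varepsilon)$ |
|---|---|
| Rectangular | $1$ |
| Gaussian on $\mathbf U_p$, with $h_g/p$ fixed | $1$ |
| $K_0$ | $\sqrt\varepsilon$ |
| Resolvent | $\varepsilon$ |

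This ranking agrees with the preference for $K_0$ reported in [11]. It concerns the worst image, and we have made no experiments on natural images. In the tests of [10] with Gaussian noise, $K_g$ and $K_0$ perform about equally.

### 3.2 The filter computed from the data

For a resolvent kernel, $\hat f$ is computed as follows.

---

**Algorithm**

1. For each $t\in\mathbf U_h$, solve $v_t-qP*v_t=(1-q)\hat d_t$ by the fast Fourier transform.
2. For each $x$, find the number $\lambda$ for which the solutions $w(t)$ of $2\Gamma w(t)+\theta\ln w(t)=\lambda-v_t(x)$ sum to one.
3. Return $\hat f(x)=\sum_tw(t)Z(x+t)$.

---

Take for $P$ the step of the simple random walk, and let $q/(1-q)=\ell^2$ with $2\le\ell\le N$. The number $\ell$ plays the role of the patch radius. Fourier inversion gives
$$\kappa_*\le\frac1n\sum_{\|k\|\le N/2}\frac1{1+c\ell^2\|k\|^2/n}\le C\,\frac{\ln\ell}{\ell^2}.$$
Suppose that the patch at $x$ has $J(x)$ neighbours within distance $r(x)$ in its search window. Uniform weights on these neighbours bound $Q(x)$. For fixed $\Gamma$ and $\kappa_*\ln M\le 1$, Theorem 4 yields
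$$\mathrm{MISE}(\hat f)\le\big\langle r^2+\Gamma/J\big\rangle+O\big(\ell^{-1}(\ln\ell)^{5/2}(\ln M)^{1/2}\big).$$
Self-similarity alone therefore suffices for a pixelwise filter.

## 4 Proofs of the main results

### 4.1 Proof of Theorem 1

Assume (7). For fixed $w$, the function
$$v\mapsto\Big(\sum_tw(t)\sqrt{v_t}\Big)^2=\sum_{s,t}w(s)w(t)\sqrt{v_sv_t}$$
is concave on nonnegative vectors. By (7),
$$\rho_x(t)^2=(1-q)d_t(x)+q\sum_zP(z)\rho_{x-z}(t)^2,\qquad\bar f=(1-q)f+qP*\bar f.$$
Hence
$$g_x^\kappa(w)\ge(1-q)g_x(w)+q\sum_zP(z)g^\kappa_{x-z}(w).$$
Take $w=w_x$ and use $g^\kappa_{x-z}(w_x)\ge R(x-z)$. This gives
$$R\ge(1-q)\,\mathrm{MSE}+qP*R.$$
Iteration proves assertion 2, and averaging over $\mathbf I$ shows that 2 implies 3.

For the converse we first turn assertion 3 into a minimum principle.

**Lemma 1.** *Assume assertion 3. Let $L$ be odd, and let $\varphi$ be a real function on $(\mathbb Z/L\mathbb Z)^2$ such that $v=\kappa*\varphi$ attains its minimum only at $0$. Then $\varphi(0)\le v(0)$.*

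*Proof.* After adding a constant we may assume $\varphi>0$. Fix $s>0$ and $0<\mu<1$. Let $N\to\infty$ through odd multiples of $L$, with $2h+1=N$, and put $\alpha=(sn)^{-1/2}$. Let $f=1$ on a vertical band of width $\lfloor\mu N\rfloor$, and $f=1+\alpha\sqrt\varphi$ elsewhere.

Call a pixel *regular* if it is farther than $\sqrt N$ from the edges of the band. All but $o(n)$ pixels are regular. A regular pixel has type $\circ$ if it lies in the band; otherwise its type is its residue $z$ modulo $L$. The limiting proportions of the types and their patterns are
$$\mu_\circ=\mu,\quad\psi_\circ=0,\qquad\qquad\mu_z=(1-\mu)/L^2,\quad\psi_z=\sqrt{\varphi(z+\cdot)}.$$
Put $\varrho_{ij}^2=\sum_u\kappa(u)(\psi_i(u)-\psi_j(u))^2$, so that $\varrho_{\circ z}^2=v(z)>0$.

The ratios $\rho_x(t)/\alpha$ are bounded. They tend uniformly to $\varrho_{ij}$ when $x$ and $x+t$ are regular of types $i$ and $j$. Also $\bar f\to1$ uniformly. By (5), at the regular pixels of type $i$ the ratio $a/\alpha$ tends uniformly to the unique solution $a_i$ of
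$$\sum_j\mu_j\varrho_{ij}(a_i-\varrho_{ij})^+=s.\tag{11}$$
The total weight given to type $j$ tends to a number $W_{ij}$ proportional to $\mu_j(a_i-\varrho_{ij})^+$, and the weight of the irregular pixels tends to $0$. After division by $\alpha$, the bias of $f^*$ and the number $b$ in (6) tend respectively to
$$\beta_i=\sum_jW_{ij}(\psi_j(0)-\psi_i(0)),\qquad b_i=\sum_jW_{ij}\varrho_{ij}=\frac s{\sum_j\mu_j(a_i-\varrho_{ij})^+}.$$

At every pixel the bias is $O(\alpha)$, and uniform weights show that $R=O(\alpha^2)$. Since $f/\bar f\to1$, the variance terms of MSE and of $R$ differ by $o(\alpha^2)$. Dividing assertion 3 by $\alpha^2$ and passing to the limit, we get
$$\sum_i\mu_i(\beta_i^2-b_i^2)\le0.\tag{12}$$

Now take $\mu=s^{3/2}$ and let $s\to0$. For $i\ne\circ$, the number $a_i$ exceeds the least positive $\varrho_{ij}$, so $b_i\le s/(\mu_ia_i)=O(s)$.

For $i=\circ$ and small $s$, the uniqueness of the minimum of $v$ implies that only $j=0$ contributes to (11). Thus $\mu_0(a_\circ-\varrho_{\circ0})=s/\varrho_{\circ0}$, whereas $\mu_\circ a_\circ=O(s^{3/2})$. Consequently $W_{\circ0}\to1$ and $\beta_\circ^2-b_\circ^2\to\varphi(0)-v(0)$. Inequality (12) gives
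$$s^{3/2}\big(\varphi(0)-v(0)+o(1)\big)\le O(s^2),$$
which proves the lemma. ∎

We now show that 3 implies 1. Let $L>1/\max\kappa$ be an odd prime, and let $\kappa_L$ be the reduction of $\kappa$ modulo $L$. It has no nonzero period, since a period would force $\max\kappa_L\le1/L$. By symmetry and the Cauchy–Schwarz inequality, $\kappa_L*\kappa_L$ therefore has its only maximum at $0$.

Suppose that $\kappa_L*e=0$ for a real function $e\not\equiv0$. After a translation, $e(0)\ne0$. Then $\varphi=-\kappa_L+\lambda e$ contradicts Lemma 1 for a suitable real $\lambda$. So $\kappa_L$ has a convolution inverse $\delta+A_L$, where $A_L$ is symmetric and has sum $0$.

Lemma 1 says that $A_L*v(0)\le0$ whenever $v$ has its only minimum at $0$. By continuity, uniqueness of the minimum is not needed. Taking for $v$ the indicator of a point $z\ne0$, we get $A_L(z)\le0$.

At frequencies $\xi\in(2\pi/L)\mathbb Z^2$, the Fourier transform of $\kappa$ thus satisfies
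$$\frac1{\hat\kappa(\xi)}=1+\sum_{z\ne0}|A_L(z)|\,(1-\cos\xi\cdot z).$$
Since $1-\cos kx\le k^2(1-\cos x)$ for integers $k$, the inequality $\hat\kappa(\xi)>1/2$ implies $\hat\kappa(k\xi)\ge1/(1+k^2)$. These frequencies are dense as $L$ varies, and $\hat\kappa$ is continuous with $\hat\kappa(0)=1$. Hence $\hat\kappa$ never vanishes.

By Wiener's lemma, a summable function whose Fourier transform never vanishes has a summable convolution inverse. Write the inverse of $\kappa$ as $\delta+A_\infty$. Its reduction modulo $L$ is $\delta+A_L$. Letting $L\to\infty$, we find that $A_\infty$ has sum $0$ and is nonpositive away from the origin. So $A_\infty=\lambda(\delta-P)$ for some $\lambda\ge0$ and some probability $P$. This is (7) with $q=\lambda/(1+\lambda)$. ∎

### 4.2 Proof of Theorem 2

We need three lemmas. The first passes from images to a single function on $\mathbb Z^2$.

**Lemma 2.** *Let $e_t$, $t\in\mathbf U_h$, be real functions on $\mathbf I$. For each $x$, let $\omega_x$ minimize $\sum_tw(t)\,\kappa*e_t(x)+\Pi(w)$ over a set of weights. Assume that neither this set nor the penalty $\Pi$ depends on $x$. Put*
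$$\varphi(u)=\frac1n\sum_{x,t}\omega_x(t)\,e_t(x+u).$$
*Then $\kappa*\varphi$ attains its minimum at $0$. If $\kappa$ is a resolvent kernel, then also $\varphi(0)\le\kappa*\varphi(0)$.*

*Proof.* By the optimality of $\omega_{x+z}$,
$$\sum_t\omega_x(t)\,\kappa*e_t(x+z)+\Pi(\omega_x)\ge\sum_t\omega_{x+z}(t)\,\kappa*e_t(x+z)+\Pi(\omega_{x+z}).$$
On averaging over $x$ the penalties cancel, and we get $\kappa*\varphi(z)\ge\kappa*\varphi(0)$. Under (7) it follows that $\kappa*\varphi(0)\ge(1-q)\varphi(0)+q\,\kappa*\varphi(0)$. ∎

The second lemma shows that the untruncated kernel
$$K(y)=\sum_{k\ge\max(1,\|y\|)}(2k+1)^{-2}$$
is superharmonic for a random walk with Cauchy tails.

**Lemma 3.** *There is a symmetric probability $\sigma$ on $\mathbb Z^2$ such that $\sigma*K<K$ everywhere and $\sigma\{\|z\|>D\}\le C/D$ for all $D\ge1$.*

*Proof.* *Step 1: the continuous kernel.* On $\mathbb R^2$ use the coordinates $u=(y_1+y_2)/2$ and $v=(y_1-y_2)/2$, so that $\|y\|=|u|+|v|$. Integrals, convolutions and the Laplacian $\Delta$ are taken in these coordinates. Put
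$$\ell_t(u)=\frac t{\pi(t^2+u^2)},\qquad H_t(y)=\ell_t(u)\ell_t(v),\qquad E(y)=(1+\|y\|)^{-3}.$$
Then $H_s*H_t=H_{s+t}$, and direct computation gives
$$G(y):=\int_0^\infty H_t(y)\,dt=\frac1{2\pi\|y\|},\qquad|\Delta H_t|\le6H_t\Big(\frac1{t^2+u^2}+\frac1{t^2+v^2}\Big).\tag{13}$$

For $0<\eta\le1/24$, the function $\nu=H_1-\eta\Delta H_1$ is an even probability density with $\nu\le2H_1$. Moreover
$$G-\nu*G=S_0+\eta S_1,\qquad S_0=\int_0^1H_t\,dt,\qquad S_1=\int_1^\infty\Delta H_t\,dt.$$
Since $H_t\ge t^2H_1$ for $t\le1$, we have $S_0\ge H_1/3$. We claim that $S_1\ge cE-CS_0$ for $y\ne0$.

If $|u|,|v|\ge1$, then (13) gives
$$S_1=\Delta G-\int_0^1\Delta H_t\,dt\ge\frac2{\pi\|y\|^3}-12S_0.$$
Otherwise, say $|v|\le1$. For $t\ge1$ we have $H_t\le\pi^{-2}(1+u^2)^{-1}\le2H_1$, so (13) gives $|S_1|\le24H_1\le72S_0$. Also $E\le2\pi^2H_1\le CS_0$. This proves the claim.

Fix $\eta$ small enough that $G-\nu*G\ge c(H_1+E)$. For $T\ge1$ let $\nu_T(y)=T^{-2}\nu(y/T)$. Since $G$ is homogeneous of degree $-1$,
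$$G-\nu_T*G\ge cT\big(H_T+(T+\|y\|)^{-3}\big).\tag{14}$$

*Step 2: the discretization error.* Let $\chi(y)=(1-|y_1|)^+(1-|y_2|)^+$, and let
$$F(y)=\frac2\pi\sum_{z\in\mathbb Z^2}K(z)\chi(y-z)$$
be the bilinear interpolation of $2K/\pi$. Since $(2k+1)^{-2}=(4k(k+1))^{-1}+O(k^{-4})$, we have $F=G+O(\|y\|^{-3})$ at nonzero lattice points.

On a unit cell that avoids the diagonals, $G$ has second derivatives $O(E)$, so $|F-G|\le CE$. On the four cells at the origin, $|F-G|\le CG$. On the remaining cells $\min(|u|,|v|)\le1$, and $|F-G|\le C\|y\|^{-2}\le CH_1$. Altogether,
$$|F-G|\le C\big(H_1+G\,\mathbf 1_{\|y\|\le1}+E\big).$$

We convolve these three terms with $H_T$. The first gives $H_{T+1}\le4H_T$. The second gives at most $CH_T$, because $G$ is locally integrable and $H_T(y-z)\le CH_T(y)$ for $\|z\|\le1$.

For the third, assume $|u|\ge|v|$, and split $\int H_T(y-z)E(z)\,dz$ according to the coordinates $(u',v')$ of $z$. Where $|u'|\ge|u|/2$, we have $E(z)\le64E(y)$. Elsewhere $\ell_T(u-u')\le4\ell_T(u)$, and $\int E(z)\,du'\le\pi\ell_1(v')$. This part is therefore at most $4\pi\ell_T(u)\ell_{T+1}(v)\le CH_T(y)$.

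Since $\nu_T\le2H_T$, we obtain from (14), at every nonzero lattice point,
$$F-\nu_T*F\ge cT\big(H_T+(T+\|y\|)^{-3}\big)-C\big(H_T+\|y\|^{-3}\big).\tag{15}$$

*Step 3: the choice of $T$.* We have $c/(1+\|y\|)\le F\le CG$, and hence
$$\nu_T*F\le C\int_T^\infty H_t\,dt\le C/T.$$
So there is an absolute $c_1>0$ such that, for all large $T$, we have $F>\nu_T*F$ on $\|y\|\le c_1T$. On $\|y\|\ge c_1T$, the right side of (15) is positive for all large $T$. Fix such a $T$.

Let $\sigma$ be the restriction of $\nu_T*\chi$ to $\mathbb Z^2$. The integer translates of $\chi$ sum to one, so $\sigma$ is a symmetric probability. Its tail bound follows from $\nu_T\le2H_T$. On the lattice, $F=\frac2\pi K$ and $\nu_T*F=\frac2\pi\,\sigma*K$, which proves the lemma. ∎

The third lemma is the minimum principle for $K_0$.

**Lemma 4.** *Let $0\le\varphi\le1$ on $\mathbb Z^2$, and suppose that $\kappa_0*\varphi$ attains its minimum $\varepsilon$ at $0$. Then $\varphi(0)\le C\sqrt\varepsilon$.*

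*Proof.* The case $\sqrt\varepsilon>1/8$ is trivial. If $\sqrt\varepsilon<1/p$, then $\varphi(0)\le\varepsilon/\kappa_0(0)\le9p\varepsilon\le9\sqrt\varepsilon$. Otherwise put $D=\lfloor p\sqrt\varepsilon\rfloor\in[1,p/8]$, and define
$$\mathcal A\psi(y)=\sum_{\|z\|\le D}\sigma(z)\big(\psi(y)-\psi(y+z)\big).$$
We claim that there is a function $e\ge0$ such that
$$\mathcal AK_0+\frac CDK_0+e\ge c\,\delta,\qquad\sum_ye(y)\le\frac{CD}p.\tag{16}$$

First let $\|y\|\le p/2$. The difference $K-K_0$ is constant on $\mathbf U_p$, and $K(y)\le CK_0(y)$. By Lemma 3,
$$\mathcal AK_0(y)=\mathcal AK(y)\ge(K-\sigma*K)(y)-\sigma\{\|z\|>D\}K(y)\ge c\,\delta(y)-\frac CDK_0(y).$$

Next let $j=\|y\|>p/2$ and $\|z\|\le D$. Write $K_0(y)=k(\|y\|)$, where $k$ is nonincreasing. If $\|y+z\|=j+i$, then $|i|\le\|z\|$ and $\|y-z\|\ge j-i$. Therefore
$$K_0(y+z)+K_0(y-z)-2K_0(y)\le k(j+i)+k(j-i)-2k(j).\tag{17}$$
The second difference of $k$ at $l$ is $O(p^{-3})$ for $3p/8<l\le p$, equals $1/m$ for $l=p+1$, and vanishes for larger $l$. So the right side of (17) is at most
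$$C\|z\|^2p^{-3}\,\mathbf 1_{j\le2p}+C\|z\|\,p^{-2}\,\mathbf 1_{|j-p-1|<\|z\|}.$$
The sum of this bound over $y$ is at most $C\|z\|^2/p$. The tail estimate for $\sigma$ gives $\sum_{\|z\|\le D}\sigma(z)\|z\|^2\le CD$. As $\sigma$ is symmetric, (16) follows.

Multiply (16) by $\varphi(y)$ and sum over $y$. The first term equals $\mathcal A(K_0*\varphi)(0)$, which is nonpositive because $0$ is a minimum point. Hence
$$c\,\varphi(0)\le Cp\varepsilon/D+CD/p\le C\sqrt\varepsilon.\qquad∎$$

*Proof of Theorem 2.* The objective (3) is not linear in $\rho_x^2$, so Lemma 2 does not apply to $w_x$. We dominate $w_x$ by weights to which it does apply. For $i\ge0$, let $\omega_x^i$ minimize
$$\sum_t\big(w(t)\rho_x(t)^2+4^i\Gamma w(t)^2\big).$$
Then $\omega^i_x=(\lambda_i-\rho_x^2)^+/(2\cdot4^i\Gamma)$, where $\lambda_i$ is fixed by normalization. Put $S_i(x)=\sum_t\omega^i_x(t)d_t(x)$.

Fix $x$ and drop it from the notation. By Markov's inequality, the set $\{\rho\le2\sqrt R\}$ has $w$-mass at least $1/2$. Using $w$ conditioned on this set as a competitor, we get
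$$\sum_t\big(\omega^i(t)\rho(t)^2+4^i\Gamma\omega^i(t)^2\big)\le4R+4^i\Gamma\cdot\frac{4R}\gamma\le8\cdot4^i\Lambda R.\tag{18}$$
Apply Lemma 2 with $e_t=d_t$, and then Lemma 4 to $\varphi/\Gamma^2$. This gives
$$\langle S_i\rangle\le C\,2^i\,\Gamma\,(\Lambda\langle R\rangle)^{1/2}.\tag{19}$$

If $\rho\equiv0$, the bias at $x$ vanishes, since $\kappa_0(0)>0$. Otherwise $\sqrt R<a$ by (6). Let $r_i=\min(2^i\sqrt R,a)$, and let $j\ge1$ be the first index with $r_j=a$. For $1\le i\le j$, formula (6) gives
$$(r_i^2-\rho^2)^+\le2r_i^2(1-\rho/a)^+\le2\cdot4^i\Gamma w.$$
Summation over $t$ shows that $\lambda_i\ge r_i^2$. Since $r_i\ge2^{i-1}\sqrt R$, it follows that
$$\omega^i\ge\frac R{8\Gamma}\Big(1-\frac\rho{r_i}\Big)^+.\tag{20}$$

Partition the search window into sets $\mathbf A_1,\dots,\mathbf A_j$. For $i<j$, the set $\mathbf A_i$ consists of the shifts with $\rho\le2^{i-1}\sqrt R$ that lie in no earlier set. The set $\mathbf A_j$ contains the rest. By (6) and (20), we have $w\le16\Lambda\,\omega^i$ on $\mathbf A_i$.

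Moreover $w(\mathbf A_i)\le8\cdot4^{-i}$. This is trivial for $i=1$. For $2\le i\le j$ it follows from Markov's inequality, because $\rho>2^{i-2}\sqrt R$ on $\mathbf A_i$ and $\sum_tw(t)\rho(t)=R/a\le2^{1-i}\sqrt R$.

The Cauchy–Schwarz inequality on each $\mathbf A_i$ now gives
$$|\mathbb Ef^*(x)-f(x)|\le\sum_{i\ge1}\big(128\,\Lambda\,4^{-i}S_i(x)\big)^{1/2}.$$
By Minkowski's inequality and (19), the mean squared bias is at most $C\Lambda^{3/2}\Gamma\langle R\rangle^{1/2}$. The variance at $x$ is at most $\Lambda R(x)$. This proves (8). ∎

### 4.3 Proof of Theorem 3

Half of the image will be a faint random texture. The other half will contain decoys, which are closer to every patch of the texture than these patches are to each other, but have the wrong centre.

**Lemma 5.** *Let $p\ge p_0$, and let $\kappa$ be supported on $\mathbf U_p$ with $\max\kappa\le1/p$. Let $1/p\le r\le1/6$ and $\tau\ge2r$. Let $\psi:\mathbb Z^2\to[0,1/2]$ equal $1/2$ outside $\mathbf U_p$, and put $V=(\kappa*\psi^2)^{1/2}$. Suppose that $V(0)\le r/10$, and that $\psi(z)\ge\tau$ whenever $V(z)\le3r$. Then*
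$$\Omega_\kappa(3r^2)\ge\tau^2/48.$$

*Proof.* Put $J=\lceil12/r^2\rceil$ and $N=(2J+1)(6p+1)\le Cp^3$, and take $2h+1=N$. We first find signs $\xi\in\{\pm1\}^{\mathbf I}$ such that
$$\sum_u\kappa(u)\big(\xi(x+u)-\xi(y+u)\big)^2\ge1.69\qquad\text{for all }x\ne y.\tag{21}$$
Choose them independently and uniformly. The edges $\{x+u,y+u\}$, $u\in\mathbf U_p$, form a forest. Indeed, a cycle would require a coset of a nontrivial subgroup of $\mathbf I$ inside $x+\mathbf U_p$, and this is impossible since $2p<N/2$. The products $\xi(x+u)\xi(y+u)$ are therefore independent signs. By Hoeffding's inequality, (21) fails with probability at most $N^4e^{-p/100}$, which is less than one for $p\ge p_0$.

Divide $\mathbf I$ into cells $z_0+\mathbf U_{3p}$. On $J$ consecutive columns of cells, the *decoy cells*, set $f(z_0+z)=5/4+\psi(z)$. On the rest of the image, the *texture*, set $f=5/4+r\xi$.

Let $x$ be a pixel whose patch lies in the texture. At least a third of all pixels are of this kind. For $y=x+t\ne x$ there are two cases.

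- If $y=z_0+z$, where $z_0$ is the centre of a decoy cell and $\|z\|\le2p$, then $|\rho_x(t)-V(z)|\le r$ by the triangle inequality.
- Otherwise, every pixel in the patch of $y$ lies in the texture or has value $7/4$. Since $1/2-r\ge2r$, inequality (21) gives $\rho_x(t)\ge1.3r$.

There are at least $J$ centres of decoy cells, and they satisfy $0.9r\le\rho_x\le1.1r$. Uniform weights on them give $R(x)\le1.21r^2+2/J\le2r^2$. At $a=1.3r$ they contribute at least $0.09Jr^2\ge1$ to the sum in (5). Hence the bandwidth satisfies $a\le1.3r$.

Every $y\ne x$ of positive weight therefore falls under the first case, with $V(z)\le2.3r$. For such $y$ we have $f(y)-f(x)\ge\tau-r\ge\tau/2$. By (6), $w_x(0)\le R(x)\le1/2$. So the bias at $x$ is at least $\tau/4$, and $\mathrm{MISE}(f^*)\ge\tau^2/48$.

A patch that lies within the decoy cells has at least $2J+1$ exact copies, so $R\le2r^2$ there as well. The remaining pixels form a proportion at most $1/J$ of the image, and they satisfy $R\le2$. Thus $\langle R\rangle\le3r^2$. ∎

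*Proof of (a).* On $\mathbf U_p$ we have $1/(Am)\le\kappa\le A/m$. Take $\psi(0)=\tau=1/2$, take $\psi=0$ elsewhere on $\mathbf U_p$, and let $r=5\sqrt{A/m}$. Then $V(0)\le r/10$.

For $z\ne0$, at least $\sqrt m$ pixels of $z+\mathbf U_p$ lie outside $\mathbf U_p$. Hence $V(z)^2\ge1/(4A\sqrt m)>9r^2$ for large $p$. The other conditions of Lemma 5 also hold for $p\ge p_0(A)$, and the assertion follows.

*Proof of (b).* The upper bound is Theorem 2. For the lower bound put
$$r=\min\big(\sqrt{\varepsilon/3},\,1/12800\big),\qquad D=\lceil15rp\rceil,\qquad\tau^2=r/3200.$$
For $p\ge p_0$ we have $r\ge1/p$, $D\le16rp\le p$ and $\tau\ge2r$. Take $\psi=\tau$ on $\mathbf U_{D-1}$, and $\psi=0$ on the rest of $\mathbf U_p$.

Since $K_0(y)\le1/(4\max(1,\|y\|))$, we have $\max\kappa_0\le1/p$ and
$$V(0)^2\le2\tau^2D/p\le r^2/100.$$
Let $\|z\|\ge D$, say $z_1\ge D$. Then $z+u\notin\mathbf U_p$ whenever $u_1>p-D$. As $\kappa_0$ is the average of the uniform distributions on $\mathbf U_1,\dots,\mathbf U_p$,
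$$V(z)^2\ge\frac1{4p}\sum_{k=1}^p\frac{(k-p+D)^+}{2k+1}\ge\frac{D^2}{24p^2}>9r^2.$$
Lemma 5 gives $\Omega_{\kappa_0}(\varepsilon)\ge\tau^2/48\ge c\sqrt\varepsilon$. ∎

### 4.4 Proof of Theorem 4

We first control the dependence between the weights and the counts.

**Lemma 6.** *Let $W$ be one of the variables $\hat w_x(t)$ or $\hat w_x(s)\hat w_x(t)$. Let $X$ be a function of the values of $Z$ at two pixels, with $|X|\le B^2$. Then*
$$|\mathbb E(WX)-\mathbb EW\,\mathbb EX|\le C\zeta\,\mathbb EW.$$

*Proof.* Put $v_t=\kappa*\hat d_t(x)$. The minimizer in (9) is strictly positive, and it satisfies
$$2\Gamma w(t)+\theta\ln w(t)=\lambda-v_t$$
for some $\lambda$. Suppose that every $v_t$ changes by at most $\eta$. Then $\lambda$ changes by at most $\eta$, since otherwise all weights would move in the same direction. Both terms on the left are increasing in $w(t)$, so $\ln w(t)$ changes by at most $2\eta/\theta$.

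Now replace $Z$ by $0$ at the two given pixels. This alters each $\hat d_t$ at no more than four pixels, and $|\hat d_t|\le B^2$. We may thus take $\eta=8B^2\kappa_*$, for which $2\eta/\theta=16\zeta/B^2\le16$.

The resulting variable $W'$ is independent of $X$, and $|W-W'|\le C\zeta B^{-2}W$. The lemma follows from
$$\mathbb E(WX)-\mathbb EW\,\mathbb EX=\mathbb E\big[(W-W')(X-\mathbb EX)\big].\qquad∎$$

*Proof of Theorem 4.* The function $y^2e^{-y}$ decreases for $y\ge2$, and $\mathbb Ee^{Y(x)}\le e^{2\Gamma}$. Hence
$$\mathbb E\big[Y(x)^2\,\mathbf 1_{Y(x)>B}\big]\le B^2e^{2\Gamma-B}\le B^2\kappa_*.$$
Replacing $Y$ by $Z$ therefore changes first moments by at most $B\kappa_*$, and second moments by at most $B^2\kappa_*\le\zeta$. In particular
$$|\mathbb E\hat d_t-d_t|\le C\zeta.\tag{22}$$

Define
$$\varphi(u)=\frac1n\,\mathbb E\sum_{x,t}\hat w_x(t)\,d_t(x+u),\qquad\mathcal V=\frac\Gamma n\,\mathbb E\sum_{x,t}\hat w_x(t)^2,$$
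and define $\tilde\varphi$ like $\varphi$, with $\hat d_t$ in place of $d_t$. Clearly $0\le\varphi\le\Gamma^2$. Lemma 6 with $X=\hat d_t(x+u)$, together with (22), gives $|\tilde\varphi-\varphi|\le C_1\zeta$ for an absolute constant $C_1$.

Expand $(\hat f(x)-f(x))^2$ as a double sum over $s,t$, and apply Lemma 6 with
$$X=(Z(x+s)-f(x))(Z(x+t)-f(x)).$$
This yields $\mathbb E(\hat f(x)-f(x))^2\le\mathbb E\,g_x(\hat w_x)+C\zeta$. By Jensen's inequality in (1),
$$\mathrm{MISE}(\hat f)\le\tilde\varphi(0)+\mathcal V+C\zeta.\tag{23}$$

Next compare $\hat w_x$ in (9) with the deterministic minimizer of (10). The entropy term lies between $-\theta\ln M=-\zeta$ and $0$. Taking expectations and using (22), we get
$$\kappa*\tilde\varphi(0)+\mathcal V\le\langle Q\rangle+C\zeta.\tag{24}$$

Lemma 2 holds for every realization of the data, with $e_t=\hat d_t$. Taking expectations shows that $\kappa*\tilde\varphi$ attains its minimum at $0$. For a resolvent kernel it also gives $\tilde\varphi(0)\le\kappa*\tilde\varphi(0)$. The first assertion then follows from (23) and (24).

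For $\kappa=\kappa_0$, apply Lemma 4 to $(\tilde\varphi+C_1\zeta)/(\Gamma^2+2C_1\zeta)$. With $\varepsilon=\langle Q\rangle+\zeta$, inequality (24) gives
$$\tilde\varphi(0)\le C\big((\Gamma^2+\zeta)\,\varepsilon\big)^{1/2},\qquad\mathcal V\le C\varepsilon.$$
Substitution in (23) proves the second assertion. ∎
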